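\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{Explicit Binary RIP Matrices in Compressed Sensing with the Optimal Exponent in Every $\ell_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compressed sensing recovers a sparse signal from a few linear measurements, and the restricted isometry property (RIP) of the measurement matrix makes the recovery stable. Since the work of DeVore, explicit binary RIP matrices have been built from polynomials, curves and higher dimensional varieties over finite fields. The $n\times N$ matrices of H. Chen have sparsity order about $(n/\log N)^{1/3}$. On the other hand, Allen-Zhu, Gelashvili and Razenshteyn proved that the RIP of order $k$ in the $\ell_p$ norm, $p\neq2$, needs about $k^p$ rows, and they reached this number with random matrices. In this paper we reach it explicitly. For every fixed $p>1$ we construct binary matrices with $(k^p\log N)^{1+o(1)}$ rows which have the RIP of order $k$ in all the norms $\ell_r$, $1\le r\le p$. The exponent $p$ is optimal among all real matrices when $p\neq 2$, and among binary matrices when $p=2$. Thus the exponent $1/3$ in the sparsity order is replaced by $1/p-o(1)$. For $1<p<2$ this is beyond the square-root limit of coherence, even with exponentially many columns. The matrices can be used to recover every sparse signal from noisy measurements.
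\end{abstract}

\section{Introduction}

In compressed sensing a signal ${\bf x}\in{\bf R}^N$ with at most $k$ non-zero coordinates, called $k$-sparse, is to be recovered from ${\bf y}={\bf \Phi}{\bf x}$, where ${\bf \Phi}$ is an $n\times N$ matrix and $n<N$ (\cite{CRT,Donoho}). The matrix has the restricted isometry property ${\rm RIP}_p(k,\delta)$ if
$$(1-\delta)\|{\bf x}\|_p\le\|{\bf \Phi}{\bf x}\|_p\le(1+\delta)\|{\bf x}\|_p$$
for every $k$-sparse ${\bf x}$. The classical case is $p=2$. For every $p>1$ this property gives recovery by $\ell_1$ minimization, with the noise and the error measured in $\ell_p$. Random matrices have the RIP, but no efficient way to verify it is known, so explicit matrices are needed. We call a matrix explicit if each column can be computed deterministically in time polynomial in $n$ and $\log N$.\\

The coherence $\mu$ of a matrix is the largest absolute inner product of two different normalized columns. It gives ${\rm RIP}_2$ of order about $1/\mu$, and by the Welch bound this order is $O(\sqrt n)$ when $N\ge 2n$. Ta-Shma \cite{TS} constructed explicit $\pm1$ matrices with $n=\mu^{-2-o(1)}\log N$ (see also \cite{CC,HMZ}). Porat and Rothschild \cite{PR} obtained binary, that is $\{0,1\}$-valued, matrices with $n=O(\mu^{-2}\log N)$, in time polynomial in $N$ rather than $\log N$. When $N$ is close to $n$, signed matrices with ${\rm RIP}_2$ of order $n^{1/2+\epsilon_0}$ were given by Bourgain et al.\ \cite{BDFK}, and of order $n^{2/3-o(1)}$ by K\"ummerle and Mixon \cite{KM}. Binary matrices cannot pass the square root in $\ell_2$ (\cite{Chandar}).\\

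In the construction of DeVore \cite{DeVore} each column is the indicator vector of the graph of a polynomial over a finite field. It has $n=O(\mu^{-2}\log^2N)$. Functions on curves were used in \cite{Ben,LG}, and functions on general projective varieties by Chen \cite{Chen}. The asymptotic result of that paper (Theorem 6.1 of \cite{Chen}) gives binary matrices with
$$\mu=O\Big(\Big(\frac{\log N}{n\log(n/\log N)}\Big)^{1/3}\Big)\qquad\mbox{for }\log N\le n\le(\log N)^4 .$$
In all these papers the RIP is derived from the agreement of two functions at a time.\\

For $p=1$, Berinde et al.\ \cite{BGIKS} derived the RIP from lossless expanders, for which explicit constructions are known (\cite{GUV}). General $p$ was studied by Allen-Zhu, Gelashvili and Razenshteyn \cite{AGR}. For fixed $p\ne2$ and $\delta$ they proved that every real ${\rm RIP}_p(k,\delta)$ matrix has $\Omega(k^p)$ rows once $N$ exceeds a suitable power of $k$. They also proved that random binary matrices with $k^p(\log N)^{O(1)}$ rows suffice. Explicit matrices for $p$ close to $1$ and $n$ proportional to $N$ were given in \cite{GMM}. For general $N$, coherence gives $k^2$ rows when $p\le2$ and $k^{2p-2}$ rows when $p\ge2$. The expanders of \cite{GUV} improve on this only for $p$ very close to $1$ (Remark 2.1). We know of no earlier explicit construction with the exponent $p$ for any $p>1$ other than $2$, even if time polynomial in $N$ is allowed.\\

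In this paper we give such a construction for every $p>1$. Our main result, Theorem 5.1, gives for fixed $p$ and $\delta$ explicit binary matrices with
$$n=(k^p\log N)^{1+o(1)}$$
which, after scaling, have ${\rm RIP}_r(k,\delta)$ for all $1\le r\le p$. So the sparsity order is $(n/\log N)^{1/p-o(1)}$ whenever $n\ge(\log N)^{1+\eta}$ for a fixed $\eta>0$. For $p=2$ this raises the exponent $1/3$ of \cite{Chen} to $1/2-o(1)$, the limit for binary matrices. For $p=3/2$ the exponent is $2/3-o(1)$, and for $p=5/4$ it is $4/5-o(1)$. These orders do not follow from any bound on coherence. We stress that for signed matrices in the $\ell_2$ norm we do not improve on \cite{TS} or \cite{KM}. Our gain is for all $p\neq 2$, and at $p=2$ for binary matrices with columns computable in time polynomial in $n$ and $\log N$.\\

Our columns are again graphs of functions, now on a tower with many small fibres. At each level the message is encoded afresh by an outer code whose evaluation points are all the points built so far. A short inner code then spreads the outer symbol along the next fibre. The outer code fails at few points, however large the tower has become, and a failure spoils only one fibre. So these losses add up over the levels instead of multiplying. Concatenation with a small code found by search is due to Forney \cite{Forney}. Producing an output block by block is familiar from \cite{NZ}, and spreading a fixed overhead over many short steps from \cite{TS}. Our outer code is that of Parvaresh and Vardy \cite{PV}, as analysed in \cite{GUV}.\\

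Throughout, $p>1$ is fixed, implied constants depend only on $p$, and $\log$ is to base $2$. We write $a_+=\max\{a,0\}$, and ${\bf 1}_T$ is the indicator vector of a set $T$.

\section{RIP matrices from towers of codes}

A code consists of a set of messages, a set $U$ of $D$ points, an alphabet $B$ of $W$ symbols, and a function $H_f:U\to B$ for each message $f$. Its matrix ${\bf \Phi}$ has $DW$ rows $(u,\beta)\in U\times B$ and one column for each message. The entry at $((u,\beta),f)$ is $1$ if $H_f(u)=\beta$ and $0$ otherwise. Every column has $D$ ones. For a set $T$ of messages we call $({\bf \Phi}{\bf 1}_T)_\rho$ the load of $T$ at the row $\rho$. The following criterion uses the device of \cite{BGIKS,AGR} of separating the largest entry in each row.\\

{\bf Lemma 2.1.} {\em Let $0<\epsilon\le1$. Suppose that every set $T$ of at most $k$ messages satisfies
\begin{equation}\label{crit}
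\sum_\rho\big(({\bf \Phi}{\bf 1}_T)_\rho-1\big)_+^p\le\epsilon^pD|T| .
\end{equation}
Then $D^{-1/r}{\bf \Phi}$ has ${\rm RIP}_r(k,2\epsilon(1+\ln k))$ for every $1\le r\le p$.}\\

{\bf Proof.} The loads are integers and $\epsilon\le1$, so (\ref{crit}) also holds with $r$ in place of $p$. Let ${\bf x}$ be $k$-sparse. Among the coordinates $x_f$ whose column has a one in the row $\rho$, let $a_\rho$ be one of largest absolute value, and put $a_\rho=0$ if there is none. Let $R_\rho$ be the sum of the absolute values of the others. Then $|({\bf \Phi}{\bf x})_\rho-a_\rho|\le R_\rho$. Each column has $D$ ones, so
$$\|a\|_r^r\le D\|{\bf x}\|_r^r\le\|a\|_r^r+\|R\|_r^r .$$
Thus both $\|{\bf \Phi}{\bf x}\|_r$ and $D^{1/r}\|{\bf x}\|_r$ are within $\|R\|_r$ of $\|a\|_r$.

Put $T_\tau=\{f:|x_f|>\tau\}$. Then $R_\rho=\int_0^\infty(({\bf \Phi}{\bf 1}_{T_\tau})_\rho-1)_+\,d\tau$. Let $x_1^*\ge\dots\ge x_k^*$ be the $k$ largest of the numbers $|x_f|$, padded with zeros if necessary. By Minkowski's inequality,
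$$\|R\|_r\le\epsilon D^{1/r}\int_0^\infty|T_\tau|^{1/r}d\tau=\epsilon D^{1/r}\sum_{j=1}^kx_j^*\big(j^{1/r}-(j-1)^{1/r}\big).$$
We have $j^{1/r}-(j-1)^{1/r}\le j^{1/r-1}$ and $x_j^*\le j^{-1/r}\|{\bf x}\|_r$. So the last sum is at most $(1+\ln k)\|{\bf x}\|_r$. \hfill$\Box$\\

{\bf Remark 2.1.} We record what earlier constructions give through this lemma, ignoring logarithmic factors. If the coherence is $\mu$, the left side of (\ref{crit}) is at most $\mu k^{\max\{1,p-1\}}D|T|$. This leads to $k^{\max\{2,2p-2\}}$ rows. For a lossless expander with error $\epsilon'$ the left side is at most $\epsilon'k^{p-1}D|T|$. The expanders of \cite{GUV} then give $k^{1+\alpha+2(p-1)(1+1/\alpha)}$ rows for any $\alpha>0$, and the least of these exponents is $(1+\sqrt{2p-2})^2$. Even optimal expanders give only $k^{2p-1}$ rows in this way.\\

In the constructions below the messages are the polynomials $f\in{\bf F}_2[t]$ of degree less than $L$, where $L\ge2$. We identify them with $\{0,1\}^L$. We also identify ${\bf F}_{2^a}$ with $\{0,1\}^a$ by a fixed basis, so that ${\bf F}_{qq'}$ and ${\bf F}_q\times{\bf F}_{q'}$ are identified as sets. Irreducible polynomials of a given degree over ${\bf F}_{2^a}$ can be found deterministically in time polynomial in $a$ and the degree (\cite{Shoup}).

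\subsection{Construction A}

This construction shows the tower in its simplest form and treats coherence. It is not needed for Theorem 5.1.

Let $Q=2^w$ and $J\ge1$. Let $q_0$ be the least power of two with $q_0\ge L$, and put $q_j=q_0Q^j$. Put $e=\lceil(\log q_J)/w\rceil$. For $c\in{\bf F}_{q_j}$ we cut the bits of $c$ into pieces of length $w$ and take them as the coefficients of a polynomial $P_c\in{\bf F}_Q[t]$ of degree less than $e$. Let $H^0_f$ be the empty word at every point of ${\bf F}_{q_0}$, and define
$$H^{j+1}_f(u,s)=\big(H^j_f(u),\,P_{f(u)}(s)\big),\qquad(u,s)\in{\bf F}_{q_j}\times{\bf F}_Q={\bf F}_{q_{j+1}} .$$
Here $f(u)$ is computed in ${\bf F}_{q_j}$. The code $H^J$ has $q_J$ points and $Q^J$ symbols.\\

{\bf Theorem 2.1.} {\em The $q_0Q^{2J}\times2^L$ matrix of $H^J$ has coherence at most $Q(e/Q)^J$. Consequently, for $N\ge4$ and $0<\mu<1$ there is an explicit binary $n\times N$ matrix with coherence at most $\mu$ and
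$$n\le\mu^{-2}\log N\cdot2^{O(\sqrt{\ell\log\ell})},\qquad\ell=2+\log(\mu^{-1}\log N).$$}

{\bf Proof.} Let $f\ne g$, and let $a_j$ be the number of points at which $H^j_f$ and $H^j_g$ agree. There are fewer than $L$ points $u$ with $f(u)=g(u)$, and each has $Q$ points above it. Above any other point of agreement there are at most $e-1$ points of agreement. Hence $a_{j+1}\le(e-1)a_j+q_0Q$. Since $a_0=q_0$, induction gives $a_J\le e^Jq_0Q$. Dividing by $q_J$ gives the first statement.

For the second we may enlarge $\ell$ to a sufficiently large constant. Take $L=\lceil\log N\rceil$, $w=\lceil\sqrt{\ell\log\ell}\,\rceil$ and $J=\lceil(w+\log(1/\mu))/(w-\log\ell)\rceil$. Then $J$ and $e$ are $O(\ell/w)$, so $e\le\ell$ and the coherence is at most $Q(\ell/Q)^J\le\mu$. Also $Jw\le\log(1/\mu)+2w+J\log\ell=\log(1/\mu)+O(w)$, which gives the bound on $n$. \hfill$\Box$

\subsection{Construction B}

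To use fewer than $k^2$ rows when $p<2$, the alphabet must be much larger than the number of points. Then pairs of messages no longer control the loads, and we work with whole sets. We say that a code with matrix ${\bf \Phi}$ is {\em $(K,\Gamma)$-balanced}, where $K$ is a positive integer and $\Gamma\ge1$, if
$$\|{\bf \Phi}{\bf 1}_T\|_p^p\le\Gamma K^p\qquad\mbox{for all }T\mbox{ with }|T|\le K .$$

{\bf Lemma 2.2.} {\em If a code with $D$ points is $(K,\Gamma)$-balanced, then every non-negative vector ${\bf y}$ satisfies
$$\|{\bf \Phi}{\bf y}\|_p^p\le2^p\big(\Gamma\|{\bf y}\|_1^p+DK^{p-1}\|{\bf y}\|_p^p\big).$$}

{\bf Proof.} Assume ${\bf y}\ne0$. Write ${\bf y}={\bf y}'+{\bf y}''$, where ${\bf y}'$ keeps the coordinates which are at most $\|{\bf y}\|_1/K$. The vector $K{\bf y}'/\|{\bf y}\|_1$ has coordinates in $[0,1]$ with sum at most $K$. So it is a convex combination of vectors ${\bf 1}_T$ with $|T|\le K$, and $\|{\bf \Phi}{\bf y}'\|_p^p\le\Gamma\|{\bf y}\|_1^p$. The vector ${\bf y}''$ has fewer than $K$ non-zero coordinates. H\"older's inequality in each row gives $\|{\bf \Phi}{\bf y}''\|_p^p\le DK^{p-1}\|{\bf y}\|_p^p$. The triangle inequality finishes the proof. \hfill$\Box$\\

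Next we describe the outer code. Let $q\ge2$ be a power of two, let $m\ge1$, and let $E\in{\bf F}_q[t]$ be irreducible of degree $L$. For a message $f$ let $f_i$ be the remainder of $f^{2^i}$ modulo $E$, and put
$$X_u(f)=(f_0(u),\dots,f_{m-1}(u))\in{\bf F}_q^m,\qquad u\in{\bf F}_q .$$
The next lemma is the case $h=2$ of Theorem 3.3 of Guruswami, Umans and Vadhan \cite{GUV}, and we repeat their proof. What matters for us is that the bound does not grow with $q$.\\

{\bf Lemma 2.3.} {\em If $|T|\le2^m$, then $\sum_{u\in{\bf F}_q}(|T|-|X_u(T)|)\le Lm|T|$.}\\

{\bf Proof.} Put $A=q-Lm$. We may assume $A\ge1$ and $T\neq\emptyset$. Suppose that $\sum_u|X_u(T)|<A|T|$. For $0\le j<|T|$ let $M_j=\prod_{i<m}Y_i^{j_i}$, where the $j_i$ are the binary digits of $j$. Counting coefficients, we find a non-zero polynomial $G=\sum_j c_j(t)M_j$ with $\deg c_j<A$ which vanishes at all points $(u,X_u(f))$ with $u\in{\bf F}_q$ and $f\in T$. Since $E$ has no root in ${\bf F}_q$, we may divide by a power of $E$ and assume that $E$ does not divide every $c_j$.

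For $f\in T$ the polynomial $G(t,f_0,\dots,f_{m-1})$ has degree less than $q$ and vanishes on ${\bf F}_q$, so it is zero. Therefore every $f\in T$ is a root of the non-zero polynomial $\sum_jc_jZ^j$ over the field ${\bf F}_q[t]/(E)$. This polynomial has degree less than $|T|$, a contradiction. \hfill$\Box$\\

Let $G$ be a $(K,\Gamma)$-balanced code with message set $\{0,1\}^b$, point set ${\bf F}_D$ and $W$ symbols, where $D\ge2$ is a power of two. Let $k\ge2$ and $J\ge1$, and put $m=\lceil\log k\rceil$. Let $q_0$ be the least power of two with $q_0\ge Lm$, and put $q_j=q_0D^j$. We assume
\begin{equation}\label{fit}
m\log q_J\le b .
\end{equation}
For $j\le J$ and $u\in{\bf F}_{q_j}$, we form $X_u(f)$ over the field ${\bf F}_{q_j}$. Padded with zeros, it is a message of $G$. Let $H^0_f$ be the empty word at every point of ${\bf F}_{q_0}$, and define
$$H^{j+1}_f(u,s)=\big(H^j_f(u),\,G_{X_u(f)}(s)\big),\qquad(u,s)\in{\bf F}_{q_j}\times{\bf F}_D={\bf F}_{q_{j+1}} .$$
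The code $H^j$ has $q_j$ points and $W^j$ symbols. We denote its matrix by ${\bf \Phi}_j$.\\

{\bf Theorem 2.2.} {\em Put $\Lambda=3\cdot2^pDK^{p-1}(2^p\Gamma)^J$. Every set $T$ of at most $k$ messages satisfies
$$\|{\bf \Phi}_J{\bf 1}_T\|_p^p\le\Lambda\big(q_0|T|^p+q_J|T|\big).$$}

{\bf Proof.} Put $\Psi_j=\|{\bf \Phi}_j{\bf 1}_T\|_p^p$, so that $\Psi_0=q_0|T|^p$. For $u\in{\bf F}_{q_j}$ let $y^u_c$ be the number of $f\in T$ with $X_u(f)=c$. An integer $y$ with $2\le y\le|T|$ satisfies $y^p\le2(y-1)|T|^{p-1}$, and $\sum_c(y^u_c-1)_+=|T|-|X_u(T)|$. So Lemma 2.3 gives, for every $j\le J$,
\begin{equation}\label{fail}
\sum_{u\in{\bf F}_{q_j}}\ \sum_{c:\,y^u_c\ge2}(y^u_c)^p\le2q_0|T|^p .
\end{equation}

Now let $j<J$. For a row $(u,\beta)$ of ${\bf \Phi}_j$, let $y^{u,\beta}_c$ be the number of $f\in T$ with $H^j_f(u)=\beta$ and $X_u(f)=c$. Let ${\bf \Phi}_G$ be the matrix of $G$. The load of $T$ at the row $((u,s),(\beta,\beta'))$ of ${\bf \Phi}_{j+1}$ is the $(s,\beta')$ coordinate of ${\bf \Phi}_G{\bf y}^{u,\beta}$. Hence
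$$\Psi_{j+1}=\sum_{u,\beta}\|{\bf \Phi}_G{\bf y}^{u,\beta}\|_p^p .$$
The load at $(u,\beta)$ is $\|{\bf y}^{u,\beta}\|_1$, so $\sum_{u,\beta}\|{\bf y}^{u,\beta}\|_1^p=\Psi_j$. Since $\sum_\beta{\bf y}^{u,\beta}={\bf y}^u$, we obtain from (\ref{fail})
$$\sum_{u,\beta}\|{\bf y}^{u,\beta}\|_p^p\le\sum_u\|{\bf y}^u\|_p^p\le q_j|T|+2q_0|T|^p .$$
Put $\gamma=2^p\Gamma$ and $\Theta=2^pDK^{p-1}$. Lemma 2.2 now gives
$$\Psi_{j+1}\le\gamma\Psi_j+\Theta\big(q_J|T|+2q_0|T|^p\big).$$
As $\gamma\ge2$, we have $1+\gamma+\dots+\gamma^{J-1}\le\gamma^J$. Therefore
$$\Psi_J\le\gamma^J\big(q_0|T|^p+\Theta(q_J|T|+2q_0|T|^p)\big)\le3\Theta\gamma^J\big(q_0|T|^p+q_J|T|\big).\eqno\Box$$

Only $\Gamma$ is raised to the power $J$ in this bound. The much larger factor $DK^{p-1}$ is paid once.

\subsection{Construction C}

Construction B makes the loads small. One more level reduces almost all of them to at most one. We keep the notation of Construction B. Let $0<\epsilon\le1$, $\sigma=2^{-p-1}\epsilon^p$ and $\theta=\min\{1,p-1\}$. Let $Q$ be the least power of two with
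$$Q\ge b(\Lambda/\sigma)^{1/\theta}.$$
For $c\in\{0,1\}^b$ let $P_c\in{\bf F}_2[t]$ be the polynomial with coefficient vector $c$. We define
$$H_f(u,z)=\big(H^J_f(u),\,P_{X_u(f)}(z)\big),\qquad(u,z)\in{\bf F}_{q_J}\times{\bf F}_Q .$$
This code has $q_JQ$ points and $W^JQ$ symbols. Let ${\bf \Phi}$ be its matrix.\\

{\bf Theorem 2.3.} {\em If $D^J\ge k^{p-1}/\sigma$, then $(q_JQ)^{-1/r}{\bf \Phi}$ has ${\rm RIP}_r(k,2\epsilon(1+\ln k))$ for every $1\le r\le p$.}\\

{\bf Proof.} We verify the hypothesis of Lemma 2.1. Let $|T|\le k$. For $f\in T$ let $Z_f(u,z)$ be the number of $g\in T\setminus\{f\}$ with $H_g(u,z)=H_f(u,z)$. A load $Y\geq 1$ satisfies $(Y-1)^p\le Y(Y-1)^{p-1}$. So the sum $S$ on the left of (\ref{crit}) satisfies
$$S\le\sum_{u,z}\sum_{f\in T}Z_f(u,z)^{p-1}.$$
Let $Z'_f(u)$ be the number of $g\in T\setminus\{f\}$ with $X_u(g)=X_u(f)$. Let $Z''_f(u,z)$ be the number of $g$ counted by $Z_f(u,z)$ with $X_u(g)\ne X_u(f)$. Then $Z_f\le Z'_f+Z''_f$, so $Z_f^{p-1}\le2^{p-1}((Z'_f)^{p-1}+(Z''_f)^{p-1})$. By (\ref{fail}),
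$$\sum_u\sum_{f\in T}Z'_f(u)^{p-1}\le2q_0|T|^p .$$

Let $Y_f(u)$ be the load of $T$ at the row $(u,H^J_f(u))$ of ${\bf \Phi}_J$. Two different polynomials $P_c$ agree at fewer than $b$ points of ${\bf F}_Q$. Hence $Z''_f(u,z)/Y_f(u)$ lies in $[0,1]$, and its mean over $z$ is at most $b/Q$. The mean of its $(p-1)$-th power is therefore at most $(b/Q)^\theta\le\sigma/\Lambda$. This is Jensen's inequality if $p\le2$, and it is immediate if $p\ge2$. Moreover $\sum_u\sum_{f\in T}Y_f(u)^{p-1}=\|{\bf \Phi}_J{\bf 1}_T\|_p^p$. By Theorem 2.2,
$$\frac S{q_JQ}\le\frac{2^{p-1}}{q_J}\Big(2q_0|T|^p+\sigma\big(q_0|T|^p+q_J|T|\big)\Big).$$
Since $q_0|T|^{p-1}/q_J\le k^{p-1}/D^J\le\sigma\le1$, the right side is at most $2^{p+1}\sigma|T|=\epsilon^p|T|$. \hfill$\Box$

\section{Examples}

For Construction C to have about $k^p$ rows, we need an inner code with $W^{p-1}\le D$ and $\Gamma=D^{o(1)}$. Our first example has this quality when its messages are short, but it is found by a search which is affordable only at very small sizes. The second example enlarges it by Construction B.\\

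{\bf 3.1. Truncated polynomials.} Let $K\ge2$ be a power of two and let $b\ge\log K$. Let $D$ be the least power of two with $D\ge K^{p-1}$, so that $2\le D<2K^{p-1}$. Given polynomials $R_s\in{\bf F}_{2^b}[t]$ of degree less than $K$, one for each $s\in{\bf F}_D$, let $G_c(s)$ be the first $\log K$ bits of $R_s(c)$. This is a code with message set ${\bf F}_{2^b}$, with $D$ points and $K$ symbols.\\

{\bf Proposition 3.1.} {\em Put $\tau=24+\log(DK)$. In deterministic time $2^{O(DKb)}$ we can choose the $R_s$ so that this code is $(K,2\tau^{p-1}+2b)$-balanced.}\\

{\bf Proof.} Choose the $R_s$ uniformly and independently, and fix a non-empty $T$ with $|T|\le K$. By interpolation the values $G_c(s)$, for $c\in T$ and $s\in{\bf F}_D$, are uniform and independent. Call a row heavy if its load is at least $\tau$. Let $I$ be the sum of the loads of the heavy rows.

Suppose that $I=i\ge1$ and that there are $v$ heavy rows, so $v\le i/\tau$. These rows can be chosen in at most $(DK)^v\le2^i$ ways. The $i$ positions of ones in these rows and the columns of $T$ can be chosen in at most $\binom{vK}{i}\le(3K/\tau)^i$ ways. Each choice occurs with probability at most $K^{-i}$. Summing over $v$, we get
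$$\Pr(I=i)\le i(6/\tau)^i\le i4^{-i}\le2^{-i}.$$
So $\Pr(I\ge bK+2)\le2^{-bK-1}$. There are at most $2^{bK}$ sets $T$, so some choice of the $R_s$ gives $I\le2bK$ for all of them. The sum of all the loads is at most $DK$, and each load is at most $K$. Hence for this choice
$$\|{\bf \Phi}_G{\bf 1}_T\|_p^p\le DK\tau^{p-1}+IK^{p-1}\le(2\tau^{p-1}+2b)K^p .$$
We find it by testing each of the $2^{DKb}$ choices on every $T$. \hfill$\Box$\\

{\bf 3.2. A tower of truncated polynomials.} We now use the first example as the inner code of Construction B.\\

{\bf Proposition 3.2.} {\em Let $\ell$ be a sufficiently large integer and put $K_1=2^{\lceil\log^2\ell\rceil}$. There is a $(K_1,\Gamma_1)$-balanced code with message set $\{0,1\}^{\ell^3}$, with $D_1$ points and $W_1$ symbols, such that $D_1$ is a power of two and
$$K_1^{p-1}\le D_1\le\ell^{O(1)}K_1^{p-1},\qquad W_1^{p-1}\le D_1,\qquad\Gamma_1=2^{O(\log\ell\,\log\log\ell)} .$$
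Each value of the code can be computed in deterministic time $2^{O(\ell)}$.}\\

{\bf Proof.} Apply Proposition 3.1 with $K_0=2^{\lceil(\log\ell)/(2p)\rceil}$ and $b_0=\lceil\log^5\ell\rceil$. We get a $(K_0,\Gamma_0)$-balanced code with $D_0\ge K_0^{p-1}$ points and $K_0$ symbols, where $D_0K_0=O(\sqrt\ell)$ and $\Gamma_0=(\log\ell)^{O(1)}$. The search takes time $2^{O(\sqrt\ell\log^5\ell)}\le2^{O(\ell)}$.

Use this code in Construction B with $L=\ell^3$ and $k=K_1$, and let $J$ be least with $D_0^J\ge K_1^{p-1}$. Then $J\le1+\log K_1/\log K_0=O(\log\ell)$ and $q_0=\ell^{O(1)}$. The numbers $D_1=q_0D_0^J$ and $W_1=K_0^J$ satisfy the stated bounds. Condition (\ref{fit}) holds for large $\ell$, because $\log K_1\cdot\log D_1=O(\log^4\ell)$. Finally $\Lambda=2^{O(\log\ell\,\log\log\ell)}$, and for $|T|\le K_1$ the bound of Theorem 2.2 is at most
$$\Lambda(q_0K_1^p+D_1K_1)\le\ell^{O(1)}\Lambda K_1^p .\eqno\Box$$

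\section{Recovery from noisy measurements}

In \cite{Chen} noisy measurements are treated through the strong coherence property. The RIP gives a guarantee which holds for every signal and every noise vector. The following is the argument of Cand\`es, Romberg and Tao \cite{CRT}, which was carried over to $\ell_p$ in \cite{AGR}. We include it for completeness. Let ${\bf x}_{[k]}$ be obtained from ${\bf x}$ by keeping $k$ coordinates of largest absolute value.\\

{\bf Proposition 4.1.} {\em Put $k'=\lceil4^{p/(p-1)}\rceil k$, and suppose that ${\bf \Phi}$ has ${\rm RIP}_p(k+k',1/3)$. Let ${\bf x}\in{\bf R}^N$ and $\|{\bf y}-{\bf \Phi}{\bf x}\|_p\le\nu$. If $\hat{\bf x}$ minimizes $\|{\bf z}\|_1$ subject to $\|{\bf y}-{\bf \Phi}{\bf z}\|_p\le\nu$, then
$$\|\hat{\bf x}-{\bf x}\|_p\le8\nu+3k^{1/p-1}\|{\bf x}-{\bf x}_{[k]}\|_1 .$$}

{\bf Proof.} Put ${\bf v}=\hat{\bf x}-{\bf x}$ and $\xi=k^{1/p-1}\|{\bf x}-{\bf x}_{[k]}\|_1$. Let $T_0$ be the set of the $k$ kept coordinates. Cut the other coordinates into blocks $T_1,T_2,\dots$ of size $k'$, the last possibly smaller, in decreasing order of $|v_i|$. Let ${\bf v}'$ be the restriction of ${\bf v}$ to $T_0\cup T_1$. From $\|\hat{\bf x}\|_1\le\|{\bf x}\|_1$ we get $\|{\bf v}_{T_0^c}\|_1\le k^{1-1/p}(\|{\bf v}'\|_p+2\xi)$. Since $\|{\bf v}_{T_{j+1}}\|_p\le(k')^{1/p-1}\|{\bf v}_{T_j}\|_1$ for $j\ge1$,
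$$S:=\sum_{j\ge2}\|{\bf v}_{T_j}\|_p\le\tfrac14\|{\bf v}'\|_p+\tfrac12\xi .$$
The RIP and $\|{\bf \Phi}{\bf v}\|_p\le2\nu$ give $\frac23\|{\bf v}'\|_p\le2\nu+\frac43S$. Hence $\|{\bf v}'\|_p\le6\nu+2\xi$, and $\|{\bf v}\|_p\le\|{\bf v}'\|_p+S\le8\nu+3\xi$. \hfill$\Box$

\section{Asymptotic bound}

{\bf Theorem 5.1.} {\em For every $p>1$ there is a constant $C$ with the following property. Let $N\ge4$, $k\ge2$ and $0<\delta<1$. Put
$$\ell=4+\Big\lceil\log\frac{k\log N}\delta\Big\rceil,\qquad F=\delta^{-C}\,2^{C\ell\log\log\ell/\log\ell}.$$
There is a binary $n\times N$ matrix ${\bf \Phi}$ with exactly $d$ ones in each column, where
$$n\le Fk^p\log N,\qquad d\le Fk^{p-1}\log N,$$
such that $d^{-1/r}{\bf \Phi}$ has ${\rm RIP}_r(k,\delta)$ for every $1\le r\le p$. Each column can be computed deterministically in time polynomial in $k$, $\log N$ and $1/\delta$. For fixed $\delta$ we have $F=(k\log N)^{o(1)}$.}\\

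{\bf Proof.} We may enlarge $\ell$ to a sufficiently large constant depending on $p$, since this only affects $C$. Put $L=\lceil\log N\rceil$, $\epsilon=\delta/(2+2\ln k)$ and $\sigma=2^{-p-1}\epsilon^p$. Then $1/\sigma\le(\ell/\delta)^{O(1)}$. We apply Constructions B and C to the inner code of Proposition 3.2, so that $b=\ell^3$. Let $J$ be least with $D_1^J\ge k^{p-1}/\sigma$. Then
$$D_1^J\le D_1k^{p-1}/\sigma,\qquad J=O(\ell/\log^2\ell),\qquad q_0\le2L\ell .$$
In particular $m\log q_J=O(\ell^2)$, so (\ref{fit}) holds. Theorem 2.3 gives the RIP for a matrix with $2^L$ columns, and we keep $N$ of them.

It remains to estimate the sizes. By Proposition 3.2,
$$\log\Lambda=O(\log^2\ell)+J\cdot O(\log\ell\,\log\log\ell)=O\Big(\frac{\ell\log\log\ell}{\log\ell}\Big),$$
and $Q\le2\ell^3(\Lambda/\sigma)^{1/\theta}$. Since $W_1^{p-1}\le D_1$, we have $W_1^J\le k(D_1/\sigma)^{1/(p-1)}$. Therefore
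$$d=q_0D_1^JQ\le k^{p-1}L\cdot\frac{2\ell D_1Q}\sigma,\qquad n=d\,W_1^JQ\le dk\cdot Q\Big(\frac{D_1}\sigma\Big)^{1/(p-1)} .$$
Each of $\ell$, $D_1$, $Q$ and $1/\sigma$ is at most $\delta^{-O(1)}2^{O(\ell\log\log\ell/\log\ell)}$. This gives the bounds on $d$ and $n$. To compute a column we evaluate the outer codes $J+1$ times and the inner code $J$ times at each of the $d$ points. The total time is $2^{O(\ell)}$. \hfill$\Box$\\

In terms of the size of the matrix, the theorem reads as follows.\\

{\bf Corollary 5.1.} {\em Fix $p>1$, $0<\delta<1$ and $0<\eta<1/p$. For all sufficiently large $n$ and all $N\ge4$ with $n\ge(\log N)^{1+\eta}$, there is an explicit binary $n\times N$ matrix which, after scaling, has ${\rm RIP}_p(k,\delta)$ with $k\ge(n/\log N)^{1/p-\eta}$.}\\

{\bf Proof.} Take $k=\lceil(n/\log N)^{1/p-\eta}\rceil$. Theorem 5.1 uses at most $n^{1+o(1)}(n/\log N)^{-p\eta}$ rows. This is at most $n$ for large $n$, because $n/\log N\ge n^{\eta/(1+\eta)}$. We add zero rows if necessary. \hfill$\Box$\\

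For $p\ne2$ the exponent of $k$ is optimal among all real matrices by \cite{AGR}. For binary matrices of constant column weight, an elementary count in the manner of \cite{Chandar,NN} shows that the whole product $k^p\log N$ is needed, up to a factor $\log n$. This includes the case $p=2$.\\

{\bf Proposition 5.1.} {\em Let $n\ge2$, $N\ge k$ and $k^{p-1}>2^p$. Suppose that a binary $n\times N$ matrix ${\bf \Phi}$ has $d\geq 1$ ones in each column, and that $d^{-1/p}{\bf \Phi}$ has ${\rm RIP}_p(k,\delta)$ with $\delta<1$. Then
$$d\ge2^{-p}k^{p-1}\Big\lfloor\frac{\log(N/k)}{\log n}\Big\rfloor,\qquad n\ge2^{-p/(p-1)}kd .$$}

{\bf Proof.} Every set $T$ of $k$ columns has $\|{\bf \Phi}{\bf 1}_T\|_p^p\le2^pkd$ and $\|{\bf \Phi}{\bf 1}_T\|_1=kd$. H\"older's inequality gives $(kd)^p\le n^{p-1}2^pkd$, which is the second bound. Let $h$ be the smaller of $d$ and $\lfloor\log(N/k)/\log n\rfloor$. Since $n^h\le N/k$, there are $k$ columns whose first $h$ ones lie in the same rows. Hence $hk^p\le2^pkd$. As $k^{p-1}>2^p$, this forces $h<d$, and the first bound follows. \hfill$\Box$

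\section{Summary}

For every fixed $p>1$, towers of short codes give explicit binary matrices with the RIP of order $k$ in $\ell_p$ and with $(k^p\log N)^{1+o(1)}$ rows. The exponent is optimal, among all real matrices if $p\ne2$ and among binary matrices if $p=2$. By Proposition 4.1 these matrices recover every $k$-sparse signal from noisy measurements by $\ell_1$ minimization. The result is asymptotic: the $o(1)$ term decreases slowly, and we have not optimized the dependence on $\delta$. It remains open whether the factor $F$ in Theorem 5.1 can be made polylogarithmic for fixed $\delta$.

\end{document}
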